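# The approximation threshold of the primal–dual relaxation for the feedback vertex set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak, Goemans, Hochbaum and Williamson introduced a linear programming relaxation of the minimum-weight feedback vertex set problem whose integrality gap is at most two. Whether it can be solved in polynomial time has remained open. We show that its value is NP-hard to approximate within $2-\varepsilon$ for every fixed $\varepsilon>0$. Thus, unless P = NP, the primal–dual algorithm achieves the best possible constant factor for its own relaxation. We also determine the exponent of the second-order term. On graphs with $n$ vertices, the value can be approximated in polynomial time within $2-\Omega(n^{-1/4}/\log^2 n)$, but not within $2-n^{-1/4+\varepsilon}$ unless NP = ZPP.

*Keywords:* Feedback vertex set; Linear programming; Hardness of approximation

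---

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and non-negative vertex weights $w_v$. A *feedback vertex set*, or *fvs*, is a set of vertices whose deletion leaves a forest, and the problem FVS asks for one of least weight. Bafna, Berman and Fujito [2] and Becker and Geiger [3] found 2-approximation algorithms for FVS, which Chudak, Goemans, Hochbaum and Williamson [6] explained by the primal–dual method. Their main tool is the relaxation

$$
(LP)\qquad
\begin{aligned}
\text{Min. }\ & \sum_{v\in V} w_vx_v\\
\text{s.t. }\ & \sum_{v\in S}(d_S(v)-1)x_v\ \ge\ |E[S]|-|S|+1, && S\subseteq V:\ E[S]\ne\emptyset,\\
& x_v\ge 0, && v\in V.
\end{aligned}
$$

Here $E[S]$ is the edge set of the induced subgraph $G[S]$, and $d_S(v)$ is the degree of $v$ in that subgraph. We write $Z$ for the optimum of $(LP)$. An algorithm *approximates $Z$ within $\rho$* if it returns a number between $Z$ and $\rho Z$. The primal–dual algorithm of [6] returns an fvs and a dual solution whose values differ by a factor of at most two, so it approximates $Z$ within 2.

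Chandrasekaran, Chekuri, Fiorini, Kulkarni and Weltge [4] call the feasible region of $(LP)$ the *strong density polyhedron*. They leave open whether one can optimize or separate over it in polynomial time, and Chandrasekaran, Chekuri and Kulkarni [5] recently reported the question as still open. These papers show that separation is a supermodular problem when all coordinates are below $1/2$. They also give a stronger relaxation that is solvable in polynomial time. FVS itself inherits from vertex cover a hardness factor of $2-\varepsilon$, proved under the Unique Games Conjecture in [11] and unconditionally in the recent preprint [13]. That hardness does not transfer to $Z$, and we do not use it.

The purpose of this note is to show how far the factor of two for $(LP)$ can be improved. We prove that approximating $Z$ within $2-\varepsilon$ is NP-hard, even for polynomially bounded integer weights. In particular, unless P = NP, no polynomial-time method always finds a dual solution of value $(\frac12+\varepsilon)Z$, whereas the algorithm of [6] always reaches $\frac12Z$. Testing membership in the strong density polyhedron is coNP-complete.

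When the improvement may depend on $n$, the threshold is $2-n^{-1/4+o(1)}$, provided that NP $\ne$ ZPP. The exponent comes from an extremal question of Feige and Wagner: how small a subgraph of average degree four must a graph of given density contain? Janzer, Sudakov and Tomon [10] answered this up to logarithmic factors. We need a hypergraph variant, which we prove directly. Our lower bounds use unequal weights, and we make no claim of hardness for unit weights.

Section 1 describes a family of instances and bounds $Z$ on them from both sides. Section 2 proves NP-hardness of the factor $2-\varepsilon$, and Section 3 sharpens the factor by a randomized reduction. Section 4 proves the hypergraph lemma, from which Section 5 derives the matching upper bound.

## 1. Two inequalities

For a subgraph $J$ of $G$, not necessarily induced, let $b(J)=|E(J)|-|V(J)|+1$ and

$$
f_x(J)=b(J)-\sum_{v\in V(J)}(d_J(v)-1)x_v
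=1+\sum_{uv\in E(J)}(1-x_u-x_v)-\sum_{v\in V(J)}(1-x_v). \tag{1}
$$

The second expression is the one used in [4, 5]. The constraints of $(LP)$ say that $f_x(G[S])\le0$ whenever $E[S]\neq\emptyset$. An edge with $x_u+x_v>1$ contributes negatively to (1), so adding edges to a graph can make an infeasible point feasible. Our instances exploit this.

Let $M=(U,A)$ be a loopless multigraph, and let $C$ be a simple graph whose vertex set is the edge set $A$ of $M$. The graph $G(M,C)$ has vertex set $U\cup A$. It contains the edges of $C$, and it joins each $a\in A$ to the two ends of $a$ in $M$. Each $a\in A$ has weight 1, and each $u\in U$ has weight $d_M(u)$.

For $B\subseteq A$, let $U(B)$ be the set of ends in $M$ of the members of $B$. For a positive integer $L$, we call $B$ *$L$-thin* if $C[B]$ has maximum degree less than $L$. By greedy coloring, an $L$-thin set is a union of $L$ independent sets of $C$.

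**Theorem 1.1.** *Consider the instance $G(M,C)$. If $A$ is partitioned into non-empty independent sets $A_1,\dots,A_p$ of $C$, then*

$$
Z\ \ge\ |A|-\sum_{i=1}^p|U(A_i)|. \tag{2}
$$

*If $|B|\le 2|U(B)|-2$ for every non-empty $L$-thin set $B$, then the vector equal to $\frac12+\frac1{4L}$ on $A$ and to $0$ on $U$ is feasible, and so*

$$
Z\ \le\ \Big(\frac12+\frac1{4L}\Big)|A|. \tag{3}
$$

**Proof.** The set $S_i=A_i\cup U(A_i)$ induces exactly $2|A_i|$ edges, so its constraint is

$$
\sum_{a\in A_i}x_a+\sum_{u\in U(A_i)}(d_{S_i}(u)-1)x_u\ \ge\ |A_i|-|U(A_i)|+1.
$$

In the sum of these constraints, the coefficient of each variable is at most its weight. This proves (2).

For (3), put $\xi=1/(4L)$ and let $x$ be the stated vector. Consider $S=B\cup X$, where $B\subseteq A$, $X\subseteq U$ and $E[S]\ne\emptyset$. If $j_a$ is the number of ends of $a$ in $X$, then

$$
f_x(G[S])=1-|X|+\Big(\frac12-\xi\Big)\sum_{a\in B}(j_a-1)-2\xi\,|E(C[B])|. \tag{4}
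$$

If $X=\emptyset$, then $|B|\ge2$ and $C[B]$ has an edge, so (4) is at most $1-(1-2\xi)-2\xi=0$.

Suppose that $X\neq\emptyset$. Removing $a$ from $B$ does not decrease (4) if $j_a\le1$, or if $a$ has at least $L$ neighbors in $C[B]$. We make such removals as long as possible. If $B$ becomes empty, then (4) equals $1-|X|\le0$. Otherwise $B$ is $L$-thin and $U(B)\subseteq X$, so (4) is at most $1-|U(B)|+|B|/2\le0$. □

The least weight of an fvs in $G(M,C)$ lies between $|A|-|U|$ and $|A|$, whatever $C$ is. Indeed, $A$ is an fvs, and the lower bound follows by deleting the edges of $C$ and applying (2) with $p=1$. In our reductions $|U|$ is much smaller than $|A|$. Thus the integer optimum is nearly known in advance, and only the value of the relaxation is hard to approximate.

## 2. A deterministic reduction

Let $\chi$ and $\alpha$ denote the chromatic number and the independence number. We use the gap theorem of Feige and Kilian [8], as derandomized by Zuckerman [15, proof of Theorem 1.2]. Those proofs work with the fractional chromatic number, which differs from $\chi$ by at most a logarithmic factor.

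**Theorem 2.1** ([8, 15]). *For every fixed $\eta>0$, given a graph $H$ on $h$ vertices, it is NP-hard to distinguish the case $\chi(H)\le h^\eta$ (the yes case) from the case $\alpha(H)\le h^\eta$ (the no case).*

Fix an integer $K\ge9$ and set $\eta=1/(12\ln K)$. Let $H$ be an instance of Theorem 2.1, with $h$ large in terms of $K$. Put $q=\lfloor h^\eta\rfloor$ and $g=\lfloor\log_K h\rfloor$. We construct $M$ and $C$ in three steps.

First, we build a bipartite graph $\Gamma$ whose left and right sides are copies of $V(H)$, by a greedy procedure in the spirit of Erdős and Sachs [7]. Start with no edges. As long as there are a left vertex and a right vertex, both of degree less than $K$ and at distance at least $g$, join them. The result has maximum degree at most $K$ and girth at least $g$. If some left vertex ends with degree less than $K$, then every right vertex of degree less than $K$ is within distance $g-1$ of it. There are at most $2K^{g-1}\le h/2$ such vertices. Hence $|E(\Gamma)|\ge Kh/2$ in every case.

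Second, let $M_0$ have vertices $(r,i)$ for $r\in V(\Gamma)$ and $i\in\mathbb Z_q$, with $(r,i)$ adjacent to $(r',i')$ whenever $rr'\in E(\Gamma)$. We take $M$ to be a lift of $M_0$ with girth greater than $20K^3$, obtained by the method of Margulis [12]. The matrices

$$
P=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\2&1\end{pmatrix}
$$

freely generate a free group [14]. Number the edges of $M_0$ as $e=1,\dots,m_0$. The matrices $T_e=P^eQP^{-e}$ are then free generators of a subgroup, and their entries are at most $8m_0^2$ in absolute value. Consequently, no non-empty reduced word of length at most $20K^3$ in the $T_e^{\pm1}$ is the identity modulo $N=(16m_0^2)^{20K^3}+2$.

Let $\mathcal G=SL_2(\mathbb Z/N\mathbb Z)$, a group of size polynomial in $h$. The vertices of $M$ are the triples $(r,i,\gamma)$ with $\gamma\in\mathcal G$. For each edge $e=(r,i)(r',i')$ of $M_0$ with $r$ on the left, and each $\gamma$, join $(r,i,\gamma)$ to $(r',i',\gamma T_e)$. Distinct edges at a vertex of $M$ lie over distinct edges of $M_0$. A cycle of $M$ therefore spells a reduced word that is the identity modulo $N$, so $M$ has girth greater than $20K^3$.

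Third, we define $C$. Two vertices $(r,i,\gamma)$ and $(r',i',\gamma')$ of $M$ *clash* in either of the following cases:

- $r=r'$ and $i\ne i'$;
- $r$ and $r'$ are on the same side of $\Gamma$, they are adjacent in $H$, and $i=i'$.

Two edges of $M$ are adjacent in $C$ if an end of one clashes with an end of the other. For fixed $K$, the whole construction takes polynomial time.

**Theorem 2.2.** *If $\chi(H)\le h^\eta$, then $G(M,C)$ has $Z\ge(1-\frac4K)|A|$. If $\alpha(H)\le h^\eta$, then it has $Z\le(\frac12+\frac1{4K})|A|$. Hence, for every fixed $\varepsilon>0$, approximating $Z$ within $2-\varepsilon$ is NP-hard, even for polynomially bounded integer weights.*

**Proof.** Suppose that $\varphi:V(H)\to\mathbb Z_q$ is a proper coloring. For $j,j'\in\mathbb Z_q$, let $A_{j,j'}$ consist of the edges of $M$ lying over the edges

$$
(r,\varphi(r)+j)\,(r',\varphi(r')+j'),\qquad rr'\in E(\Gamma),\ r\text{ on the left}.
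$$

These sets partition $A$ and are independent in $C$. Each has at least $Kh|\mathcal G|/2$ members, which together have at most $2h|\mathcal G|$ ends. Inequality (2) gives the first claim.

Now suppose that $\alpha(H)\le h^\eta$, and let $B$ be a non-empty $K$-thin set. We will find a forest $B'\subseteq B$ in $M$ with $|B'|\ge|B|/2$. Then $|B|/2\le|U(B)|-1$, so (3) applies with $L=K$.

Say that a set of edges of $M$ *uses* $(r,i)$ if one of its edges has an end of the form $(r,i,\gamma)$. Let $R$ be the set of $r$ for which $B$ uses some pair $(r,i)$. Consider an independent set of $C$, a side of $\Gamma$, and a value $i$. The vertices $r$ on that side for which this set uses $(r,i)$ are independent in $H$. Since $B$ is a union of $K$ independent sets,

$$
|R|\le 2Kq\,\alpha(H)\le 2Kh^{2\eta}.
$$

Call $r$ *split* if $B$ uses $(r,i)$ for two different values of $i$. In that case, choose two edges of $B$ that witness this. Every edge of $B$ with an end over $r$ is adjacent in $C$ to at least one of the two. Thus fewer than $2K$ edges of $B$ have an end over any given split vertex.

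Alon, Hoory and Linial [1] proved that a graph with average degree $d\ge2$ and girth at least $g$ has at least $(d-1)^{g/2-1}$ vertices. Our choice of $\eta$ gives $|R|<(3/2)^{g/2-1}$ for large $h$. Hence every subgraph of $\Gamma[R]$ on $v$ vertices has at most $\frac54v$ edges. A subgraph containing a cycle has $v\ge g\ge16$, and then $\frac54v\le\frac43(v-1)$. Applying this to components, we see that every set of $j$ edges of $\Gamma[R]$ contains a forest with at least $\frac34j$ edges.

Give each edge of $\Gamma[R]$ a weight equal to the number of edges of $B$ over it. For every $j$, the greedy maximum-weight forest contains at least $\frac34j$ of the $j$ heaviest edges. Its weight is therefore at least $\frac34|B|$. Root its components, divide its edges into three classes by depth modulo 3, and delete the lightest class. The remaining forest $\Phi$ has weight at least $|B|/2$. Each tree of $\Phi$ has height at most two, so it has at most $2K^2$ vertices and contains no path with five edges.

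Let $B'$ be the set of edges of $B$ lying over $\Phi$, and suppose that $B'$ contains a cycle. The cycle projects to a closed walk in one tree of $\Phi$. Any five consecutive steps of this walk contain a reversal $r,r',r$. The two edges of the cycle at this reversal share their end over $r'$, so they lie over distinct edges of $M_0$. They therefore use different values at $r$, and $r$ is split.

Thus, among any five consecutive edges of the cycle, one has an end over a split vertex of this tree. There are at most $2K\cdot2K^2$ such edges in $B$. The cycle consequently has length at most $20K^3$, contrary to the girth of $M$. So $B'$ is a forest, which proves the second claim. The ratio of the two bounds on $Z$ tends to 2 as $K$ grows. □

**Corollary 2.3.** *Fix $\varepsilon$ with $0<\varepsilon<\frac12$.*

*(a) Unless P = NP, no polynomial-time algorithm always finds a feasible solution to the dual of $(LP)$ with value at least $(\frac12+\varepsilon)Z$.*

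*(b) Deciding whether a given vector is feasible for $(LP)$ is coNP-complete, even if all its coordinates are at most $\frac12+\varepsilon$.*

**Proof.** The value of a dual solution as in (a), divided by $\frac12+\varepsilon$, would approximate $Z$ within a constant less than 2. For (b), a violated set certifies infeasibility, so the problem is in coNP. For large $K$, the vector of Theorem 1.1 is feasible in the no case. It is infeasible in the yes case, since there its cost is less than $Z$. □

The *weak density* relaxation of [4], for pseudoforest deletion, has right-hand sides $|E[S]|-|S|$ for all $S\subseteq V$. Its complexity was also left open there. The proof of (2) discards the term $+1$, and the vector in (3) satisfies the weak constraints. Theorem 2.2 and Corollary 2.3 therefore hold for that relaxation as well.

## 3. A randomized reduction

With random bits available, we can take $C=H$ and choose $M$ at random. This gives much smaller instances and a sharper bound. The union bound below is the usual one for small dense subgraphs of a random graph; compare [10, Proposition 1.1].

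**Theorem 3.1.** *Fix $\varepsilon$ with $0<\varepsilon<\frac14$. Unless NP = ZPP, no polynomial-time algorithm approximates $Z$ within $2-n^{-1/4+\varepsilon}$.*

**Proof.** Let $H$ be an instance of Theorem 2.1 with $\eta=\varepsilon/3$ and $h$ large. Put $L=\lceil h^{1/4}\rceil$, and let $t$ be the power of two with $h^{3/4+\eta}\le t<2h^{3/4+\eta}$. Take $A=V(H)$ and $C=H$. Let $U$ be the union of two disjoint sets of size $t$. Each $a\in A$ chooses one end in each set, uniformly and independently. This defines $M$, and $G(M,C)$ has $n=h+2t\le2h$ vertices.

In the yes case, inequality (2) gives, for every outcome,

$$
Z\ \ge\ h-2th^\eta\ \ge\ (1-4h^{-1/4+2\eta})h. \tag{5}
$$

In the no case, every $L$-thin set has at most $Lh^\eta\le2h^{1/4+\eta}$ members. If the hypothesis of (3) fails, then some $j$ vertices of $M$ span at least $2j-1$ edges, where $2\le j\le2h^{1/4+\eta}$. A random edge lies in a given set of $j$ vertices with probability at most $(j/2t)^2$. For a given $j$, the failure probability is thus at most

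$$
\binom{2t}{j}\binom{h}{2j-1}\Big(\frac j{2t}\Big)^{4j-2}
\le\Big(\frac{2\mathrm et}{j}\Big)^j\Big(\frac{hj}{t^2}\Big)^{2j-1}
=\frac{4\mathrm e^2h^3}{t^4}\; j\,\Big(\frac{2\mathrm eh^2j}{t^3}\Big)^{j-2}.
$$

Here $h^3/t^4\le h^{-4\eta}$ and $2\mathrm eh^2j/t^3\le4\mathrm eh^{-2\eta}\le\frac12$, so the sum over $j$ is $O(h^{-4\eta})$. With probability $1-o(1)$, inequality (3) therefore holds. An approximation within $2-n^{-1/4+\varepsilon}$ is then at most

$$
\Big(1+\tfrac12h^{-1/4}-\tfrac12n^{-1/4+\varepsilon}\Big)h,
$$

which is less than the right-hand side of (5) because $2\eta<\varepsilon$.

Comparing the approximation with (5) always accepts in the yes case, and rejects with probability $1-o(1)$ in the no case. Hence NP $\subseteq$ coRP, which implies NP = ZPP. □

## 4. A lemma on hypergraphs

To show that the exponent $1/4$ is correct, we must prove that small dense configurations become unavoidable once the average degree is of order $n^{1/4}$. We begin with a standard fact. Logarithms are to base two.

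**Lemma 4.1.** *A loopless multigraph with $N\ge1$ vertices and at least $2N$ edges has a subgraph with more edges than vertices and with at most $4\log N+14$ edges.*

**Proof.** Deleting a vertex of degree at most two preserves the density hypothesis, which a single vertex cannot satisfy. So there is a non-empty subgraph of minimum degree at least three. Grow a breadth-first tree in it, and put $j=\lceil\log N\rceil+2$. Let $n_i$ count the vertices at depth $i$, and let $a_i$ count the ends of non-tree edges at that depth. Then $n_1\ge3-a_0$ and $n_{i+1}\ge2n_i-a_i$.

If at most one non-tree edge had an end at depth less than $j$, we would have $n_j\ge2^{j-1}(3-\sum_{i<j}a_i)>N$. So there are two such edges. Together with the tree paths from their ends to the root, they form the required subgraph, with at most $4j+2$ edges. □

Our hypergraphs may have repeated edges. For a set $X$ of vertices and a set $Y$ of edges, let

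$$
\psi(X,Y)=\sum_{e\in Y}(|e\cap X|-1)^+,\qquad\text{where } z^+=\max\{z,0\}.
$$

In a graph, $\psi(X,Y)$ counts the edges of $Y$ inside $X$. For graphs, the next lemma is close to the case of average degree four in [10, Theorem 1.2]. As in that paper, the dense configuration consists of small parts attached to a common set of roots.

**Lemma 4.2.** *There is a constant $c\ge1$ such that the following holds for all sufficiently large $n$, with $k=\lceil n^{1/4}\rceil$. Suppose that a hypergraph has $t$ vertices, $1\le t\le n$, and at most $n$ edges, each of size at least two. Suppose that the sum $I$ of its edge sizes is at least $8kt$. Then there are an integer $r$ with $1\le r\le ck$, a non-empty vertex set $X$ and an edge set $Y$ such that*

$$
|X|,\,|Y|\le cr\log n\qquad\text{and}\qquad\psi(X,Y)\ge2(|X|-1)+r. \tag{6}
$$

**Proof.** We first make the hypergraph uniform and nearly regular. Put $D=\max\{2,\lfloor I/(2n)\rfloor\}$, and replace each edge $e$ by $\lfloor|e|/D\rfloor$ disjoint subsets of size $D$. At most $I/2$ incidences are lost: this is clear if $D=2$, and otherwise the loss is at most $nD\le I/2$. Since $D\ge I/(4n)$, the number $s$ of new edges satisfies

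$$
s\le4n,\qquad 4kt\le sD\le n^2.
$$

Next, split each vertex into copies and distribute its incidences among them, so that every copy has degree at most $k$ and all but at most one have degree exactly $k$. Call a copy of degree $k$ *full*. There are at most $sD/k+t\le2sD/k$ copies, and at most $kt\le sD/4$ incidences belong to copies that are not full. If $g_e$ is the number of full vertices in $e$, then

$$
\sum_e\binom{g_e}2\ \ge\ s\binom D2-\frac{sD}4(D-1)\ \ge\ \frac{sD^2}8. \tag{7}
$$

It suffices to prove (6) in this new hypergraph. Mapping $X$ and $Y$ back to the original one does not increase their sizes. Nor does it decrease $\psi$, because the new edges obtained from an original edge come from disjoint subsets of it.

If two vertices lie together in three edges, they give (6) with $r=1$. Assume that this does not happen. Then a full vertex $u\in e$ has at least $k(D-1)/2$ neighbors, of which at least $(k/2-1)(D-1)\ge kD/8$ lie outside $e$.

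Form a set $R$ by choosing each vertex independently with probability $\pi=2^{16}/(kD)^2$. Let $P$ be the set of vertices outside $R$ that have a neighbor in $R$, and let

$$
\mu=\sum_{e:\ e\cap R=\emptyset}(|e\cap P|-1)^+.
$$

Fix an edge $e$. It misses $R$ with probability at least $1-\pi D\ge\frac12$, and we condition on this event. Each full $u\in e$ then belongs to $P$ with probability

$$
p_u\ \ge\ 1-\exp(-\pi kD/8)\ \ge\ p,\qquad\text{where } p=\frac{\pi kD}{16}=\frac{2^{12}}{kD}.
$$

Let $z$ count the full vertices of $e$ in $P$. The events $u\notin P$ are decreasing in the independent choices made outside $e$. By Harris's inequality [9], decreasing events in a product space are positively correlated, so $\Pr[z=0]\ge\prod_u(1-p_u)$. Thus

$$
\mathbb E(z-1)^+=\mathbb Ez-1+\Pr[z=0]\ \ge\ \sum_up_u-1+\prod_u(1-p_u).
$$

The last expression is the value that the expectation would have for independent events, and it is non-decreasing in each $p_u$. It is therefore at least the probability of exactly two successes in $g_e$ independent trials of probability $p$. As $Dp\le\frac12$, this is at least $\frac12\binom{g_e}2p^2$.

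Removing the conditioning and using (7), we obtain $\mathbb E\mu\ge p^2sD^2/32=2^{19}s/k^2$. We also have

$$
\mathbb E|P|\le\pi sD^2=\frac{2^{16}s}{k^2},\qquad
\mathbb E|R|\le\frac{2\pi sD}{k}\le\frac{2^{16}s}{k^3}\le2^{18}k.
$$

It follows that $\mathbb E(\mu-2|P|-k|R|)\ge1/k^2$. By the Chernoff bound, $|R|>2^{21}k$ has probability at most $2^{-k}$. Since $\mu\le n^2$, this event contributes at most $n^22^{-k}<1/k^2$ to the expectation. We can therefore fix an outcome in which $r=|R|\le2^{21}k$ and

$$
\mu>2|P|+kr. \tag{8}
$$

In particular, $P$ is non-empty and $r\ge1$.

For each edge $e$ that misses $R$, draw a path through the vertices of $e\cap P$. These paths form a multigraph on $P$ with $\mu$ edges. Apply Lemma 4.1 a total of $3r$ times, each time deleting the edges of the subgraph found. This is possible by (8), since only $O(r\log n)\le kr$ edges are deleted in all.

Let $X_0$ be the set of vertices of the subgraphs found, and let $Y_0$ be the set of hyperedges from which their edges came. The subgraphs have at least $|X_0|+3r$ edges in total. Each $e\in Y_0$ contributes a forest on $e\cap X_0$, so $\psi(X_0,Y_0)\ge|X_0|+3r$.

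Finally, for each $u\in X_0$, choose a hyperedge that contains $u$ and meets $R$. These hyperedges form a set $Y_1$ disjoint from $Y_0$. Put $X=X_0\cup R$ and $Y=Y_0\cup Y_1$. Each $e\in Y_1$ has $|e\cap X|-1\ge|e\cap X_0|$, so $\psi(X,Y_1)\ge|X_0|$. Hence

$$
\psi(X,Y)\ \ge\ 2|X_0|+3r\ =\ 2|X|+r,
$$

and both $|X|$ and $|Y|$ are $O(r\log n)$. □

## 5. A matching upper bound

Let $Z'$ be the minimum of $\sum_vw_vx_v$ over all $x\in[0,1]^V$ such that $f_x(J)\le0$ for every subgraph $J$ with at least one edge. This is the *edge strong density* relaxation of [5]. (There $J$ has no isolated vertices, which by (1) makes no difference.) It can be solved in polynomial time [4, 5], and clearly $Z\le Z'$. An example in [5] shows that the two feasible regions differ. We bound how far apart their optima can be.

**Theorem 5.1.** *There is a constant $c'>0$ such that, for all sufficiently large $n$ and every weighted graph on $n$ vertices,*

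$$
Z\ \le\ Z'\ \le\ \Big(2-\frac{c'}{n^{1/4}\log^2n}\Big)Z.
$$

*Hence $Z$ can be approximated within this factor in polynomial time.*

**Proof.** With $c$ and $k$ as in Lemma 4.2, put

$$
\theta=\frac1{60c\log n},\qquad\delta=\frac1{8c^3n^{1/4}\log^2n},\qquad\rho=\frac2{1+\delta}.
$$

Then $\frac32\le\rho\le2-\delta$. Let $x$ be feasible for $(LP)$, and set $x'_v=\min\{1,\rho x_v\}$. It suffices to show that $x'$ is feasible for the stronger relaxation. Suppose not, and let $J$ be minimal among the subgraphs that have an edge and satisfy $f_{x'}(J)>0$.

We first determine the structure of $J$. By minimality it has no isolated vertices. Thus $b(J)\ge f_{x'}(J)>0$, so $J$ contains a cycle, and deleting any one vertex or edge leaves an edge. Deleting a vertex $v$ changes $f_{x'}$ by

$$
\sum_{u:\,uv\in E(J)}x'_u-(d_J(v)-1)(1-x'_v),
$$

and deleting an edge $uv$ changes it by $x'_u+x'_v-1$. Both changes must be negative. Hence every vertex of $J$ has degree at least two and satisfies $x'_v=\rho x_v<1$, that is, $x_v<(1+\delta)/2$. Also, every edge of $J$ has $x'_u+x'_v<1$.

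Call $v\in V(J)$ a *hub* if $x_v>(1-\delta)/2$. Let $W$ be the set of hubs, and let $T=V(J)-W$. A hub has $x'_v>1-2\delta$, so $W$ is independent in $J$ and $T\ne\emptyset$.

An edge of $G$ between two hubs contributes at least $-\delta$ to $f_x$. Any other edge of $G$ within $V(J)$ contributes a non-negative amount. Comparing a subgraph with the induced subgraph on the same vertices, we conclude from the feasibility of $x$ that

$$
f_x(J')\le\tfrac12\delta\,|V(J')\cap W|^2\qquad\text{for every }J'\subseteq J\text{ with an edge.} \tag{9}
$$

Let $\kappa$ be the number of components of $J[T]$, and let $\beta$ be the sum of $b(\cdot)$ over these components. Put

$$
m=\sum_{v\in W}(d_J(v)-1),\qquad\lambda=\sum_{u\in T}(d_J(u)-1)x_u.
$$

Applying (9) to each component that has an edge gives $\beta\le\lambda$. Since $b(J)=m+\beta-\kappa+1$,

$$
0<f_{x'}(J)\le m+\beta-\kappa+1-(1-2\delta)m-\rho\lambda\le2\delta m-(\kappa-1)-\lambda/2.
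$$

Define the *length* of an edge of $J$ as the sum of $x_u$ over its ends $u\in T$. The total length is $\ell=\sum_{u\in T}d_J(u)x_u\le2\lambda$. The preceding inequality therefore gives

$$
\ell+\kappa-1<8\delta m. \tag{10}
$$

In particular, $m>0$.

Next we cut $T$ into pieces of small radius. Choose a rooted spanning tree in each component of $J[T]$, and measure depth by length. Partition the real line into half-open intervals of length $\theta$ with a uniformly random offset. Cut each tree edge whose ends have depths in different intervals. An edge is cut with probability at most its length divided by $\theta$. So some offset leaves $t\le\kappa+\ell/\theta$ subtrees, which we call *pieces*. Each vertex is joined to the top of its piece by a path of length at most $\theta$.

Call an edge of $J$ at a hub *short* if its length is at most $\theta$. By (10), we have $t-1<8\delta m/\theta$, and at most $8\delta m/\theta\le m/2$ edges at hubs are not short.

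Let $X$ be a set of pieces, and let $Y$ be a non-empty set of hubs such that each $v\in Y$ has $j_v\ge2$ short edges into the pieces of $X$. Put $\psi=\sum_{v\in Y}(j_v-1)$. Form $J'$ from these short edges, of which there are at most $2\psi$, together with the paths from their ends to the tops of their pieces. Then $b(J')\ge\psi-|X|+1$. In the sum $\sum_v(d_{J'}(v)-1)x_v$, the hubs contribute at most $(1+\delta)\psi/2$. The other vertices contribute at most the total length of $J'$, which is at most $4\theta\psi$. As $\delta\le\theta$, inequality (9) yields

$$
\Big(\frac12-5\theta\Big)\psi-(|X|-1)\ \le\ \tfrac12\delta|Y|^2. \tag{11}
$$

Inequality (11) cannot hold with $|X|=|Y|=1$. Thus the short edges at any hub lead to distinct pieces. Define a hypergraph whose vertices are the pieces. Each hub with at least two short edges gives one hyperedge, consisting of the pieces to which those edges lead. The sum $I$ of the edge sizes is at least $m-m/2>0$. Hence $t\ge2$, and for large $n$,

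$$
t\le2(t-1)<\frac{16\delta m}\theta\le\frac{32\delta I}\theta\le\frac I{8k}.
$$

Lemma 4.2 now supplies $r$, $X$ and $Y$ satisfying (6). Discard from $Y$ the edges that meet $X$ in fewer than two vertices. This leaves $\psi(X,Y)$ unchanged and $Y$ non-empty, so (11) applies with $\psi=\psi(X,Y)$. Its left-hand side is at least

$$
\frac r2-5\theta(2|X|+r)\ \ge\ \frac r2-15\theta cr\log n\ =\ \frac r4.
$$

Since $r\le ck\le2cn^{1/4}$, its right-hand side is at most $\frac12\delta c^2r^2\log^2n\le r/8$. This contradiction proves the theorem with $c'=1/(8c^3)$. □

Theorems 3.1 and 5.1 together give the threshold.

**Corollary 5.2.** *Assume that NP $\ne$ ZPP, and fix $a>0$. Then $Z$ can be approximated within $2-n^{-a}$ in polynomial time if $a>\frac14$, and it cannot if $a<\frac14$.*
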